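\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\title{Market design in the mean-field game of entry and exit:\\ a sharp threshold between unique and arbitrary equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the electricity market model of Bassière, Dumitrescu and Tankov, all producers receive the market price and share one discount rate, and equilibrium prices are unique. We determine how far uniqueness survives when some renewable plants have their own discount rate and are paid a piecewise affine function of the price. To each such design we attach an explicit number $\Gamma\geq0$. Suppose that each of these supported plants takes one timing decision, that their supply curve has slope at most $L$, and that baseline supply has slope at least $\alpha$. If $L\Gamma<\alpha$, equilibrium prices are unique in every market. If $L\Gamma>\alpha$, every nonempty compact subset of $\R^d$ is homeomorphic to the set of equilibrium prices of some such market, with step-function availability profiles. For a revenue cap with a common discount rate the threshold is $L=8\alpha$, and above it computing an equilibrium is PPAD-hard. Without a bound on $L$, a design guarantees uniqueness if and only if $\Gamma=0$, and the game then reduces to a planner's problem. Under any other design all compact sets occur, even if each plant is fully available on a single time interval.
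\end{abstract}

\section{Introduction}

Much of the renewable capacity built during the energy transition does not earn the wholesale electricity price. Sliding premiums put a floor under its revenue. In the crisis of 2022, the European Union capped the revenue of inframarginal plants at 180 euros per MWh. Renewable and fossil projects are also financed at different rates. To compare such arrangements with an equilibrium model, one must first know whether the model assigns a single outcome to each of them.

The aim of this paper is to answer this question for the mean-field game of entry and exit of \citet{BDT}. That model has many technologies, endogenous fuel prices, construction delays and random costs. Its authors propose it as an alternative to central planning which keeps a unique and computable equilibrium, and they name the comparison of market designs among its uses. Their uniqueness result, however, concerns producers who all receive the market price and discount at the same rate.

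We divide the plants into two groups. \emph{Merchant} plants are those of the original model. \emph{Supported} plants are renewable plants which have their own discount rate and receive $R(t,p)$ when the price is $p$, where $R$ is continuous, and nondecreasing and piecewise affine in $p$. From the two rates and the rule $R$ we compute a number $\Gamma$, the \emph{distortion} of the design. It vanishes for a fixed premium, equals $1/8$ for a cap or a floor, and equals $\sinh^2(\Delta\rho\,T/4)$ for a gap $\Delta\rho$ in discount rates over a horizon $T$.

Our main result, Theorem \ref{main.thm}, locates the exact point at which the model loses its predictive power. Assume that each supported plant chooses either its entry date or its exit date, and that their fixed costs are dispersed enough for their supply curve to have slope at most $L$. Let baseline supply have slope at least $\alpha$. When $L\Gamma<\alpha$, electricity and fuel prices are unique, whatever the merchant technologies, the fuel supply curves and the idiosyncratic noise. When $L\Gamma>\alpha$, every nonempty compact subset of a Euclidean space, for instance a sphere or a Cantor set, is the set of equilibrium prices of some market, up to homeomorphism. Below the threshold, a sequence of convex problems converges geometrically to the equilibrium. Above it, in the case of a revenue cap, finding an equilibrium is PPAD-hard.

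Theorem \ref{plain.thm} treats costs which need not be dispersed, as in the original model. If $\Gamma=0$, the equilibrium solves a planner's problem and prices are unique. If $\Gamma>0$, all compact sets occur, even for plants described by a construction time and a lifetime alone. Thus, in this family, \emph{the only designs which always give a unique prediction are those under which the game is a planning problem}.

The negative results are worst-case statements. Their proofs use artificial markets with many deterministic fleets, whose equilibria may lie close together. Section \ref{numerics.sec} shows by an example that two fleets can already produce large differences.

After a review of related work, Section \ref{model.sec} sets out the model and Section \ref{mfg.sec} states the main results. Section \ref{numerics.sec} deals with computation and examples. The longer proofs are in the appendix.

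\subsection{Literature review}

\paragraph{Mean-field games of entry and exit}
\citet{ADT} and \citet{BDT} prove uniqueness of prices by a monotonicity argument in the spirit of \citet{LL}. \citet{DLT} add scenario uncertainty. The closest work on market design is \citet{DPTT}, who optimize a subsidy paid on entry and also prove uniqueness of the price. Their subsidy does not depend on the market price and their producers share a discount rate, so monotonicity is preserved. It is lost for the designs which interest us here.

\paragraph{Optimization and market equilibrium models}
The link between industry equilibrium and planning goes back to \citet{LP}, and Proposition \ref{neutral.prop} is an instance of it. It is known that plant-specific discount rates and incomplete risk trading lead to capacity expansion models with no evident optimization form \citep{ES,SSMG}. \citet{GLP} give an example of multiple equilibria under risk aversion. We are not aware of an earlier exact uniqueness threshold for support schemes, or of a description of the equilibrium sets which they can produce.

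\paragraph{Arbitrary equilibrium sets and complexity}
Building on the Sonnenschein--Mantel--Debreu theorem, \citet{MC} showed that any nonempty compact set of positive normalized prices is the equilibrium set of an exchange economy. \citet{Kehoe} discusses how restrictive uniqueness is in economies with production. These results rest on the income effects of freely chosen preferences. Our agents are risk neutral, demand is inelastic, and the design is fixed in advance. \citet{CPY} showed, for exchange markets, that a small non-monotone example can be turned into a proof of PPAD-hardness, and Proposition \ref{hard.prop} follows this pattern.

\paragraph{Methods}
Lemma \ref{coco.lm} uses the correspondence between a family of stopping problems and one monotone control problem \citep{BK,BEK}. The constant $\Gamma$ is of the type found in the Kantorovich inequality. Our constructions borrow from circuit theory the idea that copies of one active non-reciprocal device, connected by passive elements, can reproduce any linear network \citep{Mason,CY}.

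\section{The model}\label{model.sec}

We describe the model of \citet{BDT} directly in the mean-field limit, on a fixed horizon $[0,T]$. Apart from introducing supported plants, we let the fixed cost vary within a technology, and we do not require availability functions to be smooth.

\subsection{Power plants}

There are finitely many technologies, and technology $i$ has total capacity $Q_i$. A plant started at $\tau_1$ and closed at $\tau_2$ has at time $t$ the availability
$$A_t=\lambda_i(t-\tau_1)\mathbf 1_{t<\tau_2},$$
where $\lambda_i:\R\to[0,1]$ is Borel and vanishes on $(-\infty,0)$. The life cycle is \emph{plain} if $\lambda_i$ is the indicator of an interval.

A technology is either a \emph{fleet} or a \emph{pool}. In a fleet, $\tau_1\leq0$ is given and the owner chooses $\tau_2\in[0,T]$. In a pool, the owner chooses $0\leq\tau_1\leq\tau_2\leq T$. A pool is \emph{irreversible} if $\tau_2=T$ is imposed.

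Each plant has a state $X$, driven by its own Brownian motion $W$, and a bounded fixed cost $\kappa$. We write $\zeta$ for its other initial data, namely $X_0$ and, in a fleet, $\tau_1$. The variables $\kappa$ and $\zeta$ are independent, have given laws, and are known to the owner. Given a price path $P$, the owner maximizes
\begin{equation}\label{gain.eq}
\E\Big[\int_0^Te^{-\rho_it}A_t\big(g_i(t,P_t,X_t)-\kappa\big)dt-K_ie^{-(\rho_i+\gamma_i)\tau_1}+\widetilde K_ie^{-(\rho_i+\gamma_i)\tau_2}\Big].
\end{equation}
Here $K_i$ is the capital cost (zero for a fleet), $\widetilde K_i$ is the scrap value and $\gamma_i\geq0$ is their rate of decay. The vector $P=(P^p,P^{op},P^1,\dots,P^K)$ of peak, off-peak and fuel prices takes values in $\mathcal P=[0,P^*]^2\times\R_+^K$. The index $b$ ranges over $\{p,op\}$, with weights $c_b>0$ of sum one.

\subsection{Conventional producers}

Conventional plants are merchant and discount at the rate $\rho_i=\rho\geq0$. Their state is a cost, with $dX_t=k^i(\theta^i-X_t)dt+\delta^i\sqrt{X_t}\,dW_t$ and nonnegative parameters. Their gain is
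$$g_i(t,P,x)=\sum_bc_b\,G_i\big(P^b-f_ie_{k(i)}P^C_t-f_iP^{k(i)}-x\big).$$
The plant burns $f_i$ units of fuel $k(i)$, of carbon intensity $e_{k(i)}$, per unit of output, and the carbon price $P^C$ is bounded and Borel. The function $G_i$ is convex and $C^1$, vanishes on $\R_-$, and has derivative at most one.

\subsection{Renewable producers}

The state of a renewable plant is its capacity factor, with $dX_t=k^i(\theta^i-X_t)dt+\delta^i\sqrt{X_t(1-X_t)}\,dW_t$, where $k^i,\delta^i\geq0$ and $\theta^i,X_0\in[0,1]$. The plant is of one of two kinds:
\begin{align*}
\text{merchant:}\quad&\rho_i=\rho,&g_i(t,P,x)&=x\textstyle\sum_bc_bP^b,\\
\text{supported:}\quad&\rho_i=\bar\rho\geq0,&g_i(t,P,x)&=x\textstyle\sum_bc_bR(t,P^b).
\end{align*}

\begin{definition}
A \emph{design} is a triple $(\rho,\bar\rho,R)$, where $R$ is continuous on $[0,T]\times[0,P^*]$, positive for $p>0$, nondecreasing in $p$, and affine in $p$ on each of finitely many intervals (the \emph{bands}) which subdivide $[0,P^*]$. We exclude pure tariffs, for which $R$ never depends on $p$.
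\end{definition}

\subsection{Price formation}

The demands $D^p,D^{op}$ are bounded Borel functions of time. The baseline supply $F_0$ and the fuel supplies $\Phi_k$ are continuous, vanish at zero, and have strongly convex primitives $G_0$ and $\overline\Phi_k$. The baseline has \emph{slope at least} $\alpha$ if $F_0(p)-\alpha p$ is nondecreasing. Put
$$\mathcal H_t(P)=\sum_bc_b\big(G_0(P^b)-D^b_tP^b\big)+\sum_k\overline\Phi_k(P^k).$$
Let $g^0_i$ be the gain which technology $i$ would have as a merchant. As in Proposition 1 of \citet{BDT}, the clearing price $P_t$ is the minimizer over $\mathcal P$ of $\mathcal H_t(P)+\sum_iQ_i\E[A_tg^0_i(t,P,X_t)]$. Equivalently,
\begin{equation}\label{clear.eq}
\Big(\nabla\mathcal H_t(P_t)+\sum_iY^i_t\Big)\cdot(p-P_t)\geq0\quad\text{for all }p\in\mathcal P,
\end{equation}
where $Y^i_t=Q_i\E[A_t\nabla_Pg^0_i(t,P_t,X_t)]$ is the net supply of technology $i$. Thus supply equals demand for each commodity, except for a possible surplus at price zero and loss of load at $P^*$.

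By a \emph{market} we mean a choice of all the above data other than $T$, $P^*$ and the design.

\section{Entry and exit mean-field game}\label{mfg.sec}

\subsection{Definition of Nash equilibrium}

A \emph{strategy} is the law of $(\zeta,\kappa,W,X,\tau_1,\tau_2)$ on some filtered space on which $\zeta,\kappa$ are known at time zero, $W$ is a Brownian motion, and the chosen dates are stopping times. Randomization is therefore allowed; see \citet{DGT} for the link with the linear programming formulation. We write $V_i(P)$ for the supremum of \eqref{gain.eq}.

\begin{definition}
An \emph{equilibrium} consists of a bounded Borel path $P:[0,T]\to\mathcal P$ and, for each technology, a strategy maximizing \eqref{gain.eq}, such that \eqref{clear.eq} holds for almost every $t$. Price paths are regarded as elements of $L^2$.
\end{definition}

\begin{proposition}\label{exist.prop}
Under every design, every market has an equilibrium.
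\end{proposition}

\subsection{The distortion of a design}

Let $\sigma_r(t)$ be the slope of $R(t,\cdot)$ on band $r$, and set
$$\beta(t)=e^{(\rho-\bar\rho)t},\qquad\omega(t,r)=\beta(t)\sigma_r(t).$$
The \emph{exposure} $\omega$ is the value of a small price increase to a supported plant, relative to its value to a merchant plant. The \emph{distortion} of the design is
\begin{equation}\label{gamma.eq}
\Gamma=\min_{a>0}\ \max_{t,r}\ \frac{(\omega(t,r)-a)^2}{4a\,\beta(t)}.
\end{equation}
The minimum is attained, since $\omega$ is continuous in $t$ and not identically zero. Hence $\Gamma=0$ if and only if $\omega$ is a positive constant.

\begin{proposition}\label{neutral.prop}
Suppose that $\omega\equiv a$. Put $a_i=a$ for supported technologies and $a_i=1$ for the others. In every market, the equilibrium price is the unique minimizer, among bounded $\mathcal P$-valued paths, of the strictly convex functional
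$$\int_0^Te^{-\rho t}\mathcal H_t(P_t)\,dt+\sum_i\frac{Q_i}{a_i}V_i(P).$$
\end{proposition}

\begin{proof}
Take a strategy which is optimal for $P$ and use it at the prices $P'$. Since $g_i^0$ is convex in the price, for a merchant technology we get
\begin{equation}\label{subgr.eq}
\frac{Q_i}{a_i}\big(V_i(P')-V_i(P)\big)\geq\int_0^Te^{-\rho t}\,Y^i_t\cdot(P'_t-P_t)\,dt.
\end{equation}
The same holds for a supported technology, because $e^{-\bar\rho t}R(t,p)=e^{-\bar\rho t}R(t,0)+ae^{-\rho t}p$. So \eqref{clear.eq} is a sufficient condition for a minimum, and Proposition \ref{exist.prop} completes the proof.
\end{proof}

This functional is the dual of the problem of a planner who minimizes discounted costs, after dividing by $a$ those cash flows of supported plants which do not depend on the price.

\subsection{Properties of Nash equilibrium}

\begin{definition}\label{slope.def}
The supported supply has \emph{slope at most} $L$ if the following conditions hold.
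\begin{itemize}
\item[i.] Each supported technology is either a fleet or an irreversible pool with $\lambda_i=\mathbf 1_{[T^i_0,\infty)}$. We put $\bar\lambda^i_t=\lambda_i(t-\tau_1)$ in the first case and $\bar\lambda^i_t=\lambda_i(t)$ in the second.
\item[ii.] Its fixed cost has a density bounded by a constant $\ell_i$, and for all $t$,
$$\sum_{i\text{ supported}}Q_i\,\ell_i\,\E[\bar\lambda^i_tX_t^2]\leq L.$$
\end{itemize}
\end{definition}

For a constant capacity factor $x$, the number $Q_i\ell_ix^2$ bounds the extra output which becomes profitable when the remuneration rises by one unit. Merchant technologies are not restricted.

We say that a market \emph{realizes} a compact set $\mathcal K\subset\R^d$ if there are $d$ time intervals with the following property. Every equilibrium peak price is constant on each interval, and these $d$ constants, after a fixed invertible affine change of each, define a homeomorphism from the set of equilibrium prices onto $\mathcal K$.

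\begin{theorem}\label{main.thm}
Fix a design and numbers $\alpha,L>0$. Consider the markets whose baseline has slope at least $\alpha$ and whose supported supply has slope at most $L$.
\begin{itemize}
\item[i.] If $L\Gamma<\alpha$, each of these markets has unique equilibrium prices of electricity and fuels.
\item[ii.] If $L\Gamma>\alpha$, then for every $d$, every nonempty compact subset of $\R^d$ is realized by one of these markets.
\end{itemize}
\end{theorem}

We do not treat the case $L\Gamma=\alpha$. The markets of part ii have step functions $\lambda_i$ with several levels. The next theorem removes this feature, at the cost of allowing atoms in the laws of fixed costs.

\begin{theorem}\label{plain.thm}
If $\Gamma=0$, every market has unique equilibrium prices. If $\Gamma>0$, then for every $d$, every nonempty compact subset of $\R^d$ is realized by a market in which all life cycles are plain.
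\end{theorem}

The second alternative applies in particular when $R(t,p)=p$ and the two discount rates differ, however slightly.

\section{Numerical resolution and illustrations}\label{numerics.sec}

Assume the hypotheses of Theorem \ref{main.thm}.i. By Lemma \ref{coco.lm} below, the total output of supported plants responding optimally to $P$ is a well-defined path $S(P)$. Put
$$\mu=\alpha-L\Gamma,\qquad\bar L=\alpha+Le^{|\rho-\bar\rho|T/2}\max_{t,r}\sigma_r(t),\qquad\eta=\bar L^2/\mu.$$
Starting from any bounded price path $P_0$, repeat the following steps.
\begin{itemize}
\item Solve the stopping problems of the supported plants to obtain $S(P_n)$.
\item Let $P_{n+1}$ be the equilibrium price of the market with merchant plants only, baseline supply $F_0(p)+(\eta-\alpha)p$ and demands $D^b-S(P_n)+(\eta-\alpha)P_n^b$.
\end{itemize}
The second step is a convex problem, by Proposition \ref{neutral.prop}. The scheme is a forward--backward splitting. We measure differences of electricity prices by $\|q\|^2=\int_0^Te^{-\rho t}\sum_bc_b(q^b_t)^2dt$.

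\begin{proposition}\label{algo.prop}
Under the hypotheses of Theorem \ref{main.thm}.i, the equilibrium price $P$ satisfies $\|P_n-P\|^2\leq(1-\mu^2/\bar L^2)^n\|P_0-P\|^2$.
\end{proposition}

To discuss complexity we need a finite input. Consider markets in which plants produce during finitely many periods, and each plant either closes at time zero or runs for its whole life. Such a market is specified by the relative discounted lengths of the periods, the demand and availabilities in each period, and the supply of each fleet as a function of its discounted revenue. We take these functions piecewise affine, with jumps allowed, and all data rational.

\begin{proposition}\label{hard.prop}
Let $\bar\rho=\rho$ and $R(t,p)=\min(p,\overline P)$. Fix rational numbers $0<\overline P<P^*$ and $L>8\alpha>0$. Finding exact equilibrium prices in markets of the above form, with $F_0(p)=\alpha p$ and supported supply of slope at most $L$, is PPAD-hard.
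\end{proposition}

\paragraph{Values of the distortion}
In the table, $0<\overline P<P^*$ and $0<\sigma<1$, and the discount rates agree except in the last line.
\begin{center}
\begin{tabular}{lll}
\hline
Design&$R(t,p)$&$\Gamma$\\\hline
Premium, proportional levy&$p+\text{const}$, $\ \sigma p$&$0$\\
Revenue cap, price floor&$\min(p,\overline P)$, $\ \max(p,\overline P)$&$1/8$\\
Partial clawback&$p-(1-\sigma)(p-\overline P)^+$&$(1-\sigma)^2/(8(1+\sigma))$\\
Two costs of capital&$p$&$\sinh^2(|\rho-\bar\rho|T/4)$\\\hline
\end{tabular}
\end{center}
When $\beta\equiv1$, the best $a$ in \eqref{gamma.eq} is the midpoint of the range of $\omega$. In the last line the quotient equals $\sinh^2(\frac12\ln(\beta/a))$, and the best $a$ is $\beta(T/2)$. A gap of three percentage points over 25 years gives the threshold $L\approx28\alpha$.

\paragraph{Illustration}
Take a common discount rate, a revenue cap of 180 euros per MWh, $P^*>300$ and $F_0(p)=0.05p$ GW. After a construction phase come two periods, with discounted lengths in the ratio $1:3$, demands of 19 and 22 GW, and prices $p_1,p_2$. Two fleets decide at time zero whether to go ahead. Supported wind supplies $0.6(\pi-150)$ GW when its average remuneration is $\pi\in[150,175]$, so that $L=12\alpha$. A merchant bridge technology can supply 12 GW in the first period and 4 GW in the second, and breaks even when $(p_1+p_2)/2=180$. Substitution shows that each line below is an equilibrium.
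\begin{center}
\begin{tabular}{ccccc}
\hline
$p_1$&$p_2$&$\pi$&Wind (GW)&Share of bridge fleet built\\\hline
140&200&170&12&0\\
110&250&162.5&7.5&$1/2$\\
80&300&155&3&1\\\hline
\end{tabular}
\end{center}
The bridge fleet lowers early prices, and the cap prevents wind from recovering the loss later. Less wind is built, and the resulting scarcity in the second period pays for the bridge fleet.

\begin{thebibliography}{99}\small
\bibitem[Aïd et al.(2021)]{ADT} Aïd, R., R. Dumitrescu and P. Tankov (2021). The entry and exit game in the electricity markets: a mean-field game approach. \emph{J. Dyn. Games} 8.
\bibitem[Baldursson and Karatzas(1997)]{BK} Baldursson, F. and I. Karatzas (1997). Irreversible investment and industry equilibrium. \emph{Finance Stoch.} 1.
\bibitem[Bank and El Karoui(2004)]{BEK} Bank, P. and N. El Karoui (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32.
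\bibitem[Bary(1930)]{Bary} Bary, N. (1930). Mémoire sur la représentation finie des fonctions continues. \emph{Math. Ann.} 103.
\bibitem[Bassière et al.(2024)]{BDT} Bassière, A., R. Dumitrescu and P. Tankov (2024). A mean-field game model of electricity market dynamics. In \emph{Quantitative Energy Finance}, Springer. arXiv:2312.17691.
\bibitem[Baxter and Chacon(1977)]{BC} Baxter, J. and R. Chacon (1977). Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete} 40.
\bibitem[Carlin and Youla(1961)]{CY} Carlin, H. and D. Youla (1961). Network synthesis with negative resistors. \emph{Proc. IRE} 49.
\bibitem[Chen et al.(2017)]{CPY} Chen, X., D. Paparas and M. Yannakakis (2017). The complexity of non-monotone markets. \emph{J. ACM} 64.
\bibitem[Dumitrescu et al.(2024)]{DLT} Dumitrescu, R., M. Leutscher and P. Tankov (2024). Energy transition under scenario uncertainty: a mean-field game of stopping with common noise. \emph{Math. Financ. Econ.} 18.
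\bibitem[Dumitrescu et al.(2026a)]{DGT} Dumitrescu, R., J. Gutierrez Pineda and P. Tankov (2026a). Fast and slow mean-field games. arXiv:2608.03376.
\bibitem[Dumitrescu et al.(2026b)]{DPTT} Dumitrescu, R., X. Pang, X. Tan and P. Tankov (2026b). Optimal subsidy schemes for renewable energy: Stackelberg mean-field game of timing with heterogeneous producers. arXiv:2612.29709.
\bibitem[Ehrenmann and Smeers(2010)]{ES} Ehrenmann, A. and Y. Smeers (2010). Stochastic equilibrium models for generation capacity expansion. EPRG Working Paper 1019.
\bibitem[Gérard et al.(2018)]{GLP} Gérard, H., V. Leclère and A. Philpott (2018). On risk averse competitive equilibrium. \emph{Oper. Res. Lett.} 46.
\bibitem[Kehoe(1985)]{Kehoe} Kehoe, T. (1985). Multiplicity of equilibria and comparative statics. \emph{Quart. J. Econ.} 100.
\bibitem[Kolmogorov(1957)]{Kol} Kolmogorov, A. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114.
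\bibitem[Lasry and Lions(2007)]{LL} Lasry, J.-M. and P.-L. Lions (2007). Mean field games. \emph{Jpn. J. Math.} 2.
\bibitem[Lucas and Prescott(1971)]{LP} Lucas, R. and E. Prescott (1971). Investment under uncertainty. \emph{Econometrica} 39.
\bibitem[Mas-Colell(1977)]{MC} Mas-Colell, A. (1977). On the equilibrium price set of an exchange economy. \emph{J. Math. Econ.} 4.
\bibitem[Mason(1954)]{Mason} Mason, S. (1954). Power gain in feedback amplifiers. \emph{Trans. IRE Circuit Theory} 1.
\bibitem[Rubinstein(2018)]{Rub} Rubinstein, A. (2018). Inapproximability of Nash equilibrium. \emph{SIAM J. Comput.} 47.
\bibitem[Suski et al.(2026)]{SSMG} Suski, A., E. Spyrou, J. Mays and R. Green (2026). Comparing contract-based support mechanisms for long-duration energy storage. arXiv:2605.18582.
\end{thebibliography}

\appendix
\section{Proof of the main results}

\subsection{Preliminary lemmas}

The first lemma shows that dispersion of the single parameter $\kappa$ controls the response of supported supply to any change of the price path, whatever the noise.

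\begin{lemma}\label{coco.lm}
Let the supported supply have slope at most $L$. Let $S_t=\sum_{i\text{ supported}}Q_i\E[A_tX_t]$ be the output under strategies optimal for $P$, and let $\pi_t=\sum_bc_bR(t,P^b_t)$. Define $S',\pi'$ likewise from $P'$. Then
\begin{equation}\label{coco.eq}
\int_0^Te^{-\bar\rho t}(\pi_t-\pi'_t)(S_t-S'_t)\,dt\geq\frac1L\int_0^Te^{-\bar\rho t}(S_t-S'_t)^2dt.
\end{equation}
\end{lemma}

\begin{proof}
Fix a supported technology $i$ and a strategy, and let $\tau$ be the one date chosen by the owner. Let $U_t=\mathbb P(\tau\leq t\mid\zeta,W)$ be its conditional distribution function. The increments of $W$ after $t$ are independent of the information at $t$, so $U$ is adapted to the completed filtration of $(\zeta,W)$. Let $\mathcal U$ be the convex set of all such adapted distribution functions on $[0,T]$.

We have $A_t=\bar\lambda^i_t\mathbf 1_{O_t}$ for $t<T$, where $O_t=\{\tau>t\}$ for a fleet and $O_t=\{\tau\leq t-T^i_0\}$ for a pool. The conditional probability $\xi_t$ of $O_t$ is $1-U_t$ or $U_{t-T^i_0}$, which is affine in $U$. Let $\chi$ be the quantile function of $\kappa$ and $C(\xi)=\int_0^\xi\chi$. Since $\kappa$ is independent of $(\zeta,W)$, we have $\E[\kappa\mathbf 1_{O_t}\mid\zeta,W]\geq C(\xi_t)$. The gain \eqref{gain.eq} is therefore at most
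$$J_\pi(U)=\E\Big[\int_0^Te^{-\bar\rho t}\bar\lambda^i_t\big(\pi_tX_t\xi_t-C(\xi_t)\big)dt+\int_{[0,T]}\psi(t)\,dU_t\Big],$$
where $\psi(\tau)$ is the sum of the last two terms in \eqref{gain.eq}.

Conversely, let $U\in\mathcal U$, and let $\upsilon$ be the distribution function of $\kappa$ evaluated at $\kappa$, a uniform variable. Take $\tau=\inf\{t:U_t\geq1-\upsilon\}$ for a fleet and $\tau=\inf\{t:U_t\geq\upsilon\}$ for a pool. Then $O_t=\{\upsilon\leq\xi_t\}$ almost surely, and the gain equals $J_\pi(U)$. Hence the process $U$ of any optimal strategy maximizes $J_\pi$ on $\mathcal U$.

The density bound makes $C(\xi)-\xi^2/(2\ell_i)$ convex. Consequently the maximizers $U,U'$ for $\pi,\pi'$ satisfy
$$J_\pi(U)-J_\pi(U')\geq\frac1{2\ell_i}\int_0^Te^{-\bar\rho t}\E[\bar\lambda^i_t(\xi_t-\xi'_t)^2]\,dt.$$
Add the symmetric inequality, multiply by $Q_i$ and sum over $i$. The left side of \eqref{coco.eq} is then at least $\int_0^Te^{-\bar\rho t}N_t\,dt$, where $N_t=\sum_iQ_i\ell_i^{-1}\E[\bar\lambda^i_t(\xi_t-\xi'_t)^2]$. Finally, the Cauchy--Schwarz inequality gives
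\[(S_t-S'_t)^2=\Big(\sum_iQ_i\E[\bar\lambda^i_tX_t(\xi_t-\xi'_t)]\Big)^2\leq LN_t.\qedhere\]
\end{proof}

We next embed certain finite systems in the game. A \emph{slot} is an interval $[t',t'')$, $0<t'<t''<T$, together with a step function $\bar p$ on it whose values are midpoints of bands. Given disjoint slots $I_1,\dots,I_m$, put $h_l=\int_{I_l}e^{-\rho t}dt$ and $H=\diag(h_l)$. Let $\beta_l$ and $\omega_l$ be the averages over $I_l$, with weight $e^{-\rho t}$, of $\beta$ and of the exposure in the band of $\bar p(t)$.

A \emph{response} is a nondecreasing function on $\R$ which is constant near $+\infty$ and near $-\infty$. Its jumps are filled in, so that for example $\sign(0)=[-1,1]$. A \emph{unit} $j$ is merchant or supported, and has a nonzero \emph{profile} $u_j\in\R^m_+$ and a response $\Theta_j$. Its \emph{signal} at $q\in\R^m$ is
$$s_j(q)=\sum_lh_lu_{jl}q_l\quad\text{(merchant)},\qquad s_j(q)=\sum_lh_l\omega_lu_{jl}q_l\quad\text{(supported)}.$$
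Finitely many units define the system
\begin{equation}\label{static.eq}
\alpha q+\sum_jz_ju_j=0,\qquad z_j\in\Theta_j(s_j(q)).
\end{equation}

\begin{lemma}\label{embed.lm}
There exist $\varepsilon>0$ and a market without fuels, with $F_0(p)=\alpha p$, whose equilibrium prices are exactly the paths
$$P^p=P^{op}=\bar p+\varepsilon q_l\ \text{ on }I_l,\qquad P^p=P^{op}=P^*\ \text{ outside the slots},$$
where $q$ solves \eqref{static.eq} for some $z$. Moreover:
\begin{itemize}
\item[a.] If the supported profiles are indicators of disjoint sets of slots, and their responses have Lipschitz constants at most $L/\sum_lh_l\beta_lu_{jl}$, the supported supply can be taken of slope at most $L$.
\item[b.] If each profile is the indicator of a set of slots which are consecutive in time, all life cycles can be taken plain.
\end{itemize}
\end{lemma}

\begin{proof}
Replacing $(u_j,\Theta_j)$ by $(u_j/c,c\,\Theta_j(c\,\cdot))$ if necessary, we assume $u_{jl}\leq1$. There are a number $z^0_j$ and a finite measure $\nu_j$ of compact support such that
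$$\Theta_j(s)=z^0_j+\big[\nu_j((-\infty,s)),\,\nu_j((-\infty,s])\big].$$
To each unit with $\nu_j\neq0$ we associate a renewable fleet of the same kind, with $\tau_1=0$, $X\equiv1/2$ and capacity $2\varepsilon\nu_j(\R)$. Its function $\lambda_j$ equals $u_{jl}$ on $I_l$ and zero elsewhere. To obtain b, we instead set it equal to one in the gaps between the slots of the unit. Its fixed cost is
$$\kappa=\kappa_0+\frac{\varepsilon\vartheta}{2\Lambda_j},\qquad\Lambda_j=\int_0^Te^{-\rho_jt}\lambda_j(t)\,dt,$$
where $\vartheta$ has law $\nu_j/\nu_j(\R)$ and $\kappa_0$ is chosen below. Both demands equal $\alpha\bar p-\varepsilon\sum_jz^0_ju_{jl}$ on $I_l$. Outside the slots they are large enough to force the price $P^*$.

Whatever the strategies, the clearing price on the slots is $\bar p+O(\varepsilon)$. We can therefore fix $\kappa_0>0$, and then $\varepsilon$, so that the price always stays in the band of $\bar p$, the gains $g_j$ are at least $3\kappa_0$, and $0\leq\kappa\leq2\kappa_0$.

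Let $t_j$ be the end of the last slot used by unit $j$. Let $\Pi_j>0$ be the discounted operating profit on $[0,t_j]$ of a plant with cost $\kappa_0$, when the price is $\bar p$ on the slots and $P^*$ elsewhere. Take $\gamma_j=\gamma$ and
$$\widetilde K_j=\Pi_j/(1-e^{-(\rho_j+\gamma)t_j}),$$
which stays bounded as $\gamma\to\infty$. Let $t_*>0$ be the start of the earliest slot. Closing in $(0,t_*]$ is strictly worse than closing at $0$, and closing after $t_j$ is strictly worse than closing at $t_j$. Closing at $\tau\in[t_*,t_j)$ rather than at $t_j$ loses at least $c(t_j-\tau)$ in operating profit, with $c>0$ independent of $\gamma$. It gains at most $\widetilde K_j(\rho_j+\gamma)e^{-(\rho_j+\gamma)t_*}(t_j-\tau)$ in scrap value. For large $\gamma$, only $0$ and $t_j$ can thus be optimal.

In equilibrium, the output of each fleet is then constant on each slot, so the price has the stated form for some $q$. The gain from closing at $t_j$ rather than at $0$ equals $\frac\varepsilon2(s_j(q)-\vartheta)$. Hence the optimal outputs on $I_l$ are exactly $\varepsilon(z_j-z^0_j)u_{jl}$ with $z_j\in\Theta_j(s_j(q))$, and the clearing condition is \eqref{static.eq}. This proves the correspondence in both directions, and b.

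In case a, we have $\Lambda_j=\sum_lh_l\beta_lu_{jl}$ for a supported unit, so its $\kappa$ has density at most $2L/(\varepsilon\nu_j(\R))$. Multiplying by the capacity and by $X^2=1/4$ gives $L$. At most one supported fleet is available at any date.
\end{proof}

Large merchant units can be used to impose linear relations on prices.

\begin{lemma}\label{peg.lm}
Consider finitely many units, and a subspace $\mathcal E\subset\R^m$ such that $\mathcal E^\perp$ has a basis $(n_k)$ of nonnegative vectors. Add merchant units with profiles $H^{-1}n_k$ and responses $C\sign$. For large $C$, a vector $q$ solves the enlarged system if and only if, for some $z$ indexed by the original units,
\begin{equation}\label{proj.eq}
q\in\mathcal E,\qquad H\Big(\alpha q+\sum_jz_ju_j\Big)\in\mathcal E^\perp,\qquad z_j\in\Theta_j(s_j(q)).
\end{equation}
\end{lemma}

\begin{proof}
The vector $w=\sum_jz_ju_j$ ranges over a bounded set. Given $w$, exactly one $q\in\mathcal E$ satisfies $H(\alpha q+w)\in\mathcal E^\perp$. The coordinates $y_k$ of $-H(\alpha q+w)$ in the basis $(n_k)$ are linear in $w$, hence bounded by some $C$. So this $q$ solves
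$$\alpha Hq+Hw+\sum_ky_kn_k=0,\qquad y_k\in C\sign(n_k\cdot q).$$
For given $w$ there is no other solution, since $H$ is positive definite and $\sign$ is monotone.
\end{proof}

By a \emph{network} we mean a system of equations
\begin{equation}\label{net.eq}
x_i=\varphi_i\big((Mx)_i\big),\qquad i=1,\dots,n,
\end{equation}
where $M$ is a real matrix and the $\varphi_i$ are continuous responses.

\begin{lemma}\label{net.lm}
For every nonempty compact $\mathcal K\subset[0,1]^d$ there is a network whose solution set is mapped homeomorphically onto $\mathcal K$ by the first $d$ coordinates.
\end{lemma}

\begin{proof}
We use two classical results. By \citet{Kol}, every continuous function on $[0,1]^d$ is a finite sum of terms $f(f_1(x_1)+\dots+f_d(x_d))$, with continuous functions of one variable. By \citet{Bary}, every continuous function on a compact interval is a sum of three functions, each a composition of two absolutely continuous functions. An absolutely continuous function is in turn a difference of continuous nondecreasing ones. Thus every continuous function on the cube is obtained from the coordinates by finitely many linear combinations and compositions with continuous nondecreasing functions. All arguments are bounded, so the latter functions can be taken to be responses.

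Fix $x^*\in\mathcal K$. The map $F(x)=x+d^{-1/2}\operatorname{dist}(x,\mathcal K)(x^*-x)$ sends the cube to itself, and its set of fixed points is $\mathcal K$. Represent its components as above, and introduce one new variable for the output of each response. The new variables are then continuous functions of $x_1,\dots,x_d$, and each $F_i$ is a linear combination of variables. The equations $x_i=\min(1,F_i^+)$, $i\leq d$, complete the network.
\end{proof}

\subsection{Proof of Proposition \ref{exist.prop}}

The compactness argument is that of \citet{BC}. In a strategy, the law of $(\zeta,\kappa,W,X)$ is fixed and the chosen dates lie in a compact set. The remaining requirement is that, for each $t$, the increments of $W$ after $t$ be independent of $(\zeta,\kappa,W_{\cdot\wedge t},\tau_1\wedge t,\tau_2\wedge t)$. As the law of these increments is fixed, this condition is linear and weakly closed. The strategies therefore form a convex compact set.

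Fuel consumption is bounded, so all clearing prices lie in a compact box $\mathcal P_0$. Translations are continuous in $L^1$. Hence the map sending $(X,\tau_1,\tau_2)$ to the function $t\mapsto A_tg_i(t,\cdot,X_t)$ is bounded and continuous with values in $L^1([0,T];C(\mathcal P_0))$, and the same holds with $g^0_i$. By Skorokhod's representation and dominated convergence, its expectation is a norm-continuous function of the strategy. It follows from strong convexity that the clearing price, as an element of $L^2$, is continuous in the strategies. It also follows that \eqref{gain.eq} is jointly continuous in the strategy and the price. Since \eqref{gain.eq} is affine in the strategy, the best response correspondence has nonempty convex values and a closed graph. The Fan--Glicksberg theorem gives a fixed point.\qed

\subsection{Proof of Theorem \ref{main.thm}}

\paragraph{Part i.}
Let $P,P'$ be two price paths. With the notation of Lemma \ref{coco.lm}, put $q=P-P'$, $\Delta S=S-S'$ and $\Delta\pi=\pi-\pi'$. Let $a$ attain the minimum in \eqref{gamma.eq}. At each date, $\beta\Delta\pi=\sum_bc_b\omega^bq^b$, where $\omega^b$ is a convex combination of the exposures $\omega(t,r)$. Thus $(\omega^b-a)^2\leq4a\beta\Gamma$, and by Young's inequality,
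\begin{align*}
a\sum_bc_bq^b\Delta S&=\beta\Delta\pi\Delta S-\sum_bc_b(\omega^b-a)q^b\Delta S\\
&\geq\beta\Big(\Delta\pi\Delta S-\frac{(\Delta S)^2}L\Big)-aL\Gamma\sum_bc_b(q^b)^2.
\end{align*}
We integrate against $e^{-\rho t}dt$. Since $e^{-\rho t}\beta(t)=e^{-\bar\rho t}$, Lemma \ref{coco.lm} gives
\begin{equation}\label{hypo.eq}
\int_0^Te^{-\rho t}\sum_bc_bq^b_t\,\Delta S_t\,dt\geq-L\Gamma\|q\|^2.
\end{equation}

Now let $P,P'$ be equilibrium prices. Test the condition \eqref{clear.eq} of each with the price of the other, add, and integrate against $e^{-\rho t}dt$. The merchant technologies contribute nonnegative terms by \eqref{subgr.eq}, which holds for them under any design. Using \eqref{hypo.eq} we obtain
$$(\alpha-L\Gamma)\|q\|^2+\sum_k\int_0^Te^{-\rho t}\big(\Phi_k(P^k_t)-\Phi_k(P'^k_t)\big)q^k_t\,dt\leq0.$$
As the $\Phi_k$ are strictly increasing, $q=0$ almost everywhere.

\paragraph{Part ii.}
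Fix a network \eqref{net.eq}. We shall construct units satisfying condition a of Lemma \ref{embed.lm}, for which the solutions of \eqref{static.eq} are the vectors $q=Ex$ with $x$ solving the network. Here $E$ is linear, and each $x_i$ is a nonzero multiple of some coordinate of $Ex$. After rescaling the compact set into the unit cube, Lemmas \ref{embed.lm} and \ref{net.lm} then give the result.

\emph{Step 1: a pair of slots on which supply is not monotone.} The quotient in \eqref{gamma.eq} is strictly decreasing in $a$ for $a<\omega$ and strictly increasing for $a>\omega$. Since $\Gamma>0$, at the optimal $a$ the maximum must be attained on both sides. So there are points $(t_1,r_1)$ and $(t_2,r_2)$, at which $\omega$ and $\beta$ take values $\omega_l$ and $\beta_l$, such that
$$\omega_1>a>\omega_2,\qquad(\omega_l-a)^2=4a\beta_l\Gamma,\quad l=1,2.$$
Define
$$\hat q_l=\frac{2\beta_l}{\omega_l-a},\qquad h_l=\frac{|\omega_l-a|}{\beta_l(\omega_l+a)},\qquad B=h_1\beta_1+h_2\beta_2,$$
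and the $2\times2$ matrix
\begin{equation}\label{Z.eq}
Z_{ll'}=\alpha h_l\mathbf 1_{l=l'}+\frac LB\,h_lh_{l'}\omega_{l'}.
\end{equation}
We have $h_l(a\hat q_l+\beta_l)=\sign(\omega_l-a)$, and therefore $\sum_lh_l\hat q_l=-B/a$. It follows that $\sum_lh_l\omega_l\hat q_l=2B-B=B$. Also $\sum_lh_l\hat q_l^2=B/(a\Gamma)$. Hence
$$\hat q^\top Z\hat q=\frac Ba\Big(\frac\alpha\Gamma-L\Big)<0.$$
Moreover $Z_{11}>0$, $Z_{12}\neq Z_{21}$ and $\hat q_1>0>\hat q_2$.

These properties survive a common rescaling of $h_1,h_2$ and small changes of $\omega_l,\beta_l$. We can thus choose $2n^2$ disjoint short slots, grouped in pairs indexed by $(i,j)\in\{1,\dots,n\}^2$, so that the matrix \eqref{Z.eq} of each pair has these properties with the same $\hat q$. In each pair, slot $l$ lies near $t_l$ and has its reference price in band $r_l$, and the discounted lengths are in the ratio $h_1:h_2$.

On each pair we place a supported unit with profile $(1,1)$ and response $s\mapsto Ls/B$, truncated at levels $\pm C_1$, where $B$ is computed from that pair. Condition a of Lemma \ref{embed.lm} holds. Let $w$ be the sum of $z_ju_j$ over these units, and $\mathbf Z$ the block diagonal matrix of all the pairs. When no truncation occurs, $H(\alpha q+w)=\mathbf Zq$.

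\emph{Step 2: an arbitrary matrix.} Define $Ex$ on the pair $(i,j)$, with matrix $Z$, to be
$$x_i\begin{pmatrix}1\\0\end{pmatrix}-\frac{M_{ij}\,x_j}{Z_{11}(Z_{12}-Z_{21})}\begin{pmatrix}-Z_{21}\\Z_{11}\end{pmatrix}\quad\text{if }i\neq j,\qquad c\,x_i\,\hat q\quad\text{if }i=j.$$
In the matrix $E^\top\mathbf ZE$, a pair with $i\neq j$ contributes $-M_{ij}$ to the entry $(i,j)$ and zero to the entry $(j,i)$. Its other contributions are diagonal. The pair $(i,i)$ contributes $c^2\hat q^\top Z\hat q<0$ to the entry $(i,i)$. For large $c$ we therefore have
$$E^\top\mathbf ZE=-M-\diag(d_1,\dots,d_n),\qquad d_i>0.$$

\emph{Step 3: merchant units.} Let $\mathcal E$ be the range of $E$. Then $\mathcal E^\perp=\ker E^\top$ contains a strictly positive vector $n_0$. Indeed, put ones on all pairs with $i\neq j$. Since $\hat q$ has entries of both signs, two positive entries can then be chosen on the pair $(i,i)$ to make $(E^\top n_0)_i=0$. By adding multiples of $n_0$, we obtain a nonnegative basis of $\mathcal E^\perp$. In the same way we obtain nonnegative vectors $v_i$ such that $E^\top v_i$ is the $i$-th coordinate vector.

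Let $\Psi_i(x)=\varphi_i^{-1}(x)+d_ix$. This is a maximal monotone graph whose domain is the compact interval $\varphi_i(\R)$. Truncate its values at $\pm C_2$, and extend it by $-C_2$ to the left of this interval and by $C_2$ to the right. This gives a response $\Theta_i$, which we assign to a merchant unit with profile $H^{-1}v_i$. The signal of this unit at $Ex$ is $x_i$. After adding the units of Lemma \ref{peg.lm}, the system becomes $q=Ex$ and
\begin{equation}\label{red.eq}
\alpha E^\top HEx+E^\top Hw+z=0,\qquad z_i\in\Theta_i(x_i),
\end{equation}
where $w$ is determined by the supported responses at $q$.

It remains to choose the truncation levels. Take $C_1$ so large that no supported unit is truncated when $x$ lies in the box $\mathcal B=\prod_i\varphi_i(\R)$. Fix any $w$ with entries bounded by $C_1$, and consider \eqref{red.eq} with $\Psi_i$ in place of $\Theta_i$. This is the optimality condition of a strongly convex problem, so it has a unique solution $x\in\mathcal B$. The equation bounds the corresponding $z$ uniformly in $w$, and we take $C_2$ above this bound. The same $(x,z)$ then solves \eqref{red.eq}, which for fixed $w$ has only one solution, by monotonicity. So we may replace $\Theta_i$ by $\Psi_i$ in \eqref{red.eq}. In particular $x\in\mathcal B$ and the supported units are not truncated. The system is thus equivalent to
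$$0\in(E^\top\mathbf ZEx)_i+\Psi_i(x_i)=-(Mx)_i+\varphi_i^{-1}(x_i),\qquad i=1,\dots,n,$$
which is \eqref{net.eq}.\qed

\subsection{Proof of Theorem \ref{plain.thm}}

The case $\Gamma=0$ is Proposition \ref{neutral.prop}. Let $\Gamma>0$, and fix $\alpha>0$ and a network \eqref{net.eq}. We reproduce the network with units satisfying condition b of Lemma \ref{embed.lm}.

\emph{Step 1: prescribing exposures.} There is a nondegenerate compact interval $\Omega\subset(0,\infty)$ such that every finite strictly decreasing sequence in $\Omega$ is the sequence $(\omega_l)$ of some disjoint slots, numbered either forward or backward in time.

Indeed, suppose first that $\omega(t',r)\neq\omega(t'',r)$ for some $r$ and $0<t'<t''<T$, and take $\Omega$ strictly between these values. For small $h$, the weighted average of $\omega(\cdot,r)$ over $[t,t+h)$ is continuous in $t$ and uniformly close to $\omega(t,r)$. It therefore takes the prescribed values at a monotone sequence of dates. By uniform continuity, these dates are more than $h$ apart when $h$ is small. If there is no such $r$, the exposure is constant in time on every band, and two bands have different exposures. Take $\Omega$ strictly between them, and split each slot between the two bands in the required proportion.

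\emph{Step 2: nodes and links.} Group the slots into consecutive pairs, called \emph{cells}. Write $\omega'_c>\omega''_c$ for the two exposures of a cell $c$, and $d_c=\omega'_c-\omega''_c$. We shall partition the cells into \emph{nodes}, one of which is called the ground. Let $\mathcal E$ be the space of those $q$ for which each node $\nu$ has a value $v_\nu$, zero for the ground, such that $h_lq_l$ equals $v_\nu$ on the first slot and $-v_\nu$ on the second slot of every cell of $\nu$. We write $v_c$ for the value of the node containing $c$.

A \emph{link} from a cell $c$ to a cell $c'$ of higher index is a unit whose profile is the indicator of the slots from the second slot of $c$ to the first slot of $c'$. On $\mathcal E$, its signal is $v_{c'}-v_c$ if it is merchant, and
\begin{equation}\label{link.eq}
\omega'_{c'}v_{c'}-\omega''_cv_c+\sum_{c<e<c'}d_ev_e
\end{equation}
if it is supported. The space $\mathcal E$ is the common kernel of the merchant signals of three kinds of profiles: whole cells, links within a node, and single slots of ground cells. A basis of $\mathcal E^\perp$ can be extracted from the corresponding vectors $Hu$. Lemma \ref{peg.lm} therefore imposes \eqref{proj.eq} using only profiles of the required form. Testing against the element of $\mathcal E$ with value one at $\nu$ and zero elsewhere, the middle condition of \eqref{proj.eq} becomes
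\begin{equation}\label{node.eq}
\alpha_\nu v_\nu=\sum_{j\text{ starts in }\nu}z_j-\sum_{j\text{ ends in }\nu}z_j,\qquad\alpha_\nu=\alpha\sum_{l\text{ in }\nu}\frac1{h_l},
\end{equation}
for every node other than the ground. Note that a supported link reacts to the cells which it passes over, but does not enter their equations.

\emph{Step 3: an amplifier.} Given input nodes $\nu_1,\dots,\nu_p$, numbers $B_1,\dots,B_p>0$ and a subinterval of $\Omega$, we build an output node with value $-\sum_iB_iv_{\nu_i}$. Use, in this order, the cells
$$a_J,\dots,a_1,\qquad c_1,\dots,c_p,\qquad b_1,\dots,b_J,$$
with exposures in the upper, middle and lower third of the subinterval respectively. Put $c_i$ in $\nu_i$ and $a_1$ in the ground. For $k<J$, let $b_k$ and $a_{k+1}$ form a new node, with value $U_k$. Put $b_J$ in the output node, with value $U_J$, and set $U_0=0$. Add a supported link from $a_k$ to $b_k$ with response $C_k\sign$, and denote its variable $z_j$ by $y_k$. By \eqref{link.eq}, its signal is
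$$s_k=\omega'_{b_k}U_k-\omega''_{a_k}U_{k-1}+\sum_{j<k}(d_{a_j}U_{j-1}+d_{b_j}U_j)-w,\qquad w=-\sum_id_{c_i}v_{\nu_i}.$$
This system is triangular. All the $s_k$ vanish exactly when $U_k=\bar U_kw$ for all $k$, where the constants $\bar U_k$ depend only on the cells $a_j,b_j$. Since exposures decrease, $\sum_{j<k}(d_{a_j}+d_{b_j})\leq\omega''_{a_k}-\omega'_{b_k}$. So if $0=\bar U_0\leq\dots\leq\bar U_{k-1}$, then
$$\omega'_{b_k}\bar U_k\geq1+\omega'_{b_k}\bar U_{k-1}.$$
By induction $\bar U_J\geq J/\max\Omega$. For large $J$, the choice $d_{c_i}=B_i/\bar U_J$ fits in the middle third, and it gives $\bar U_Jw=-\sum_iB_iv_{\nu_i}$.

We now force the signals to vanish. Equation \eqref{node.eq} for the node with value $U_k$ reads $\alpha_kU_k=y_{k+1}-y_k$, where $y_{J+1}$ collects the other links at the output node. Suppose that bounds $|w|\leq\bar w$ and $|y_{J+1}|\leq C_{J+1}$ are known, and put
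$$C_k=C_{k+1}+\alpha_k\bar U_k\bar w+1.$$
If $s_1=\dots=s_{k-1}=0$, then $s_k=\omega'_{b_k}(U_k-\bar U_kw)$. If $s_k$ were positive, we would have $y_k=C_k$, hence $U_k<-\bar U_k\bar w$ and $s_k<0$. A negative $s_k$ is excluded in the same way. Thus all signals vanish. Conversely, when $U_k=\bar U_kw$ for all $k$, the node equations determine numbers $y_k$ with $|y_k|\leq C_k$, as required.

\emph{Step 4: the network.} Write $I+M=B^+-B^-$, where both matrices have positive entries. Take $n$ nodes with values $x_1,\dots,x_n$, and $2n$ amplifiers in disjoint subintervals of $\Omega$. The first $n$ amplifiers produce nodes with values $-x_i$. The last $n$ produce nodes with values
$$-\sum_jB^-_{ij}x_j-\sum_jB^+_{ij}(-x_j)=x_i+(Mx)_i.$$
All exposures are now prescribed, and we choose the slots by Step 1. For each $i$, add a merchant link from the first cell of the node $\nu$ of $x_i$ to the output node of amplifier $n+i$, with response $\alpha_\nu\varphi_i$. It is the only link in \eqref{node.eq} for $\nu$, so $x_i$ equals $\varphi_i$ of its signal. In particular, the $x_i$ and the variables of these links are bounded independently of the constants $C_k$. Step 3 thus applies to the first $n$ amplifiers, and then to the last $n$. The signal of the $i$-th merchant link is consequently $(Mx)_i$, and $x$ solves \eqref{net.eq}.

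Conversely, by the last sentence of Step 3, each solution of \eqref{net.eq} gives a solution of \eqref{proj.eq}. The vector $q$ is a linear function of $x$, and $x_i=h_lq_l$ for some slot $l$. Lemmas \ref{embed.lm} and \ref{net.lm} complete the proof.\qed

\subsection{Proof of Proposition \ref{algo.prop}}

By \eqref{clear.eq}, the equilibrium price $P$ is a fixed point of the iteration. Put $q=P_n-P$ and $r^b=\alpha q^b+S(P_n)-S(P)$, and let $(\cdot,\cdot)$ be the scalar product associated with $\|\cdot\|$. Inequality \eqref{hypo.eq} gives $(r,q)\geq\mu\|q\|^2$. Lemma \ref{coco.lm} and the Cauchy--Schwarz inequality give $\|r\|\leq\bar L\|q\|$. The auxiliary markets for $P_n$ and $P$ have baseline slope at least $\eta$, and their demands differ by $\eta q-r$. Comparing their clearing conditions as in the proof of Theorem \ref{main.thm}.i, we find $\eta\|P_{n+1}-P\|^2\leq(\eta q-r,P_{n+1}-P)$. Therefore
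$$\|P_{n+1}-P\|^2\leq\|q-r/\eta\|^2\leq\Big(1-\frac{2\mu}\eta+\frac{\bar L^2}{\eta^2}\Big)\|q\|^2=\Big(1-\frac{\mu^2}{\bar L^2}\Big)\|q\|^2,$$
and the result follows by induction.\qed

\subsection{Proof of Proposition \ref{hard.prop}}

Finding a Nash equilibrium of a polymatrix game with two actions per player is PPAD-hard \citep{Rub}. Let $x_i$ be the probability that player $i$ uses the first action, and $\Delta_i(x)$ the advantage of this action, which is affine in $x$. The Nash equilibria are the solutions of $x_i=\min(1,(x_i+\Delta_i(x))^+)$. With one extra variable equal to $1$, this is a network with rational piecewise affine data.

Apply the construction of Theorem \ref{main.thm}.ii. In every pair we may take $h=(1,3)$ up to a common factor, $\beta=(1,1)$, $\omega=(1,0)$ and $\hat q=(1,-1)$, so that $\hat q^\top Z\hat q=4\alpha-L/2<0$. There are $O(n^2)$ slots and units. The matrix $E$, the profiles and the responses are obtained by rational linear algebra. Admissible values of $c$, $C_1$, $C_2$, $C$ and $1/\varepsilon$ are obtained by bounding the entries of explicit rational matrices and the values of linear maps on boxes. The market is thus constructed in polynomial time. From any equilibrium price we read off a Nash equilibrium on the pairs $(i,i)$.\qed

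\end{document}
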